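\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\bth}{\boldsymbol{\theta}}
\newcommand{\muloc}{\mu_{\rm loc}}

\title{A short smoothing analysis of two multigrid relaxation schemes
for elliptic optimal control problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper we give short proofs of the two main theorems of He and Liu on the
local Fourier analysis (LFA) of multigrid smoothers for elliptic optimal control.
As in their analysis, the model is the two-dimensional Poisson control problem
without control constraints or sparsity term, discretized by the five-point stencil.
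First, we obtain the optimal damping parameter and smoothing factor of collective
Jacobi relaxation (CJR). One Fourier mode decides the case of a small regularization
parameter, and the remaining case is a convex combination of two problems already
solved. Second, we obtain the bound on the smoothing factor of exact mass-based
Braess--Sarazin relaxation (BSR) from the arithmetic--geometric mean inequality and
the values of a polynomial at the corners of a rectangle. The proofs are
self-contained, use no derivatives, and treat all coarsening ratios $q\ge2$ at once.
The original theorems are the cases $q=2,3,4$.
\end{abstract}

\noindent\textbf{Key words.} multigrid, local Fourier analysis, optimal damping,
collective Jacobi relaxation, Braess--Sarazin relaxation

\section{Introduction}

The optimality system of a control problem governed by an elliptic partial
differential equation couples two elliptic equations. The strength of the coupling
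depends on a regularization parameter, and a multigrid solver has to cope with all of
its values. The standard model on a bounded Lipschitz domain
$\Omega\subset\mathbb{R}^2$ is
\begin{equation}\label{eq:goal}
 \min_{u\in L^2(\Omega)}\ \frac12\|y-g\|_{L^2(\Omega)}^2
 +\frac{\alpha}{2}\|u\|_{L^2(\Omega)}^2,
\end{equation}
where the state $y$ solves
\begin{equation}\label{eq:state}
 -\Delta y=f+u\quad\text{in }\Omega,\qquad y=0\quad\text{on }\partial\Omega,
\end{equation}
and $f,g\in L^2(\Omega)$ and $\alpha>0$ are given.

Local Fourier analysis (LFA) \cite{TOS} measures how strongly a relaxation scheme
damps oscillatory errors. In \cite{BKK}, it was used to estimate two-grid convergence
factors for the finite difference optimality system. In \cite{TZ}, multigrid with
collective point smoothers was shown to converge at a rate bounded independently of
$\alpha$ and of the mesh size $h$, and in \cite{PT} smoothing rates of such smoothers
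were found by symbolic computation. The closest work, and the source of the results
proved here, is that of He and Liu \cite{HL}. For the five-point discretization and
the coarsening ratios $q=2,3,4$, they determined the optimal damping parameter and
smoothing factor of collective Jacobi relaxation (CJR) for all $\alpha$ and $h$
\cite[Theorem 3.7]{HL}. They also introduced a mass-based version of Braess--Sarazin
relaxation (BSR) \cite{BS} for this system, and bounded the smoothing factor of its
exact form uniformly in $\alpha$ and $h$ \cite[Theorem 3.11]{HL}.

The proofs in \cite{HL}, which are the only ones we know, proceed one coarsening
ratio at a time. For CJR, they reduce the problem to a constrained minimization,
find the range of the Jacobi symbol on each of three L-shaped regions, and then
work through six cases. For BSR, they need the range of a cubic polynomial on the
same three regions. The range for $q=2$ comes from \cite{GH,He21} and that for $q=3$
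from \cite{He22}, while $q=4$ is treated in \cite{HL}. The last two are computed by
locating the critical points and then optimizing along each boundary segment.

In this work we replace these computations by three observations.
\begin{itemize}
\item Up to symmetry, the high frequencies form a rectangle in the variables
 $\cos\theta_1,\cos\theta_2$, so no L-shaped region has to be examined.
\item For CJR, the function to be minimized is affine in $h^4/\alpha$. When this
 ratio is at or above a threshold, the checkerboard mode alone gives a lower bound
 that is attained. At the threshold the minimizer is the classical Jacobi weight, as
 it is at zero, and hence the same is true in between. No constrained problem is
 needed.
\item For BSR, the cubic is a product of three positive factors with constant sum,
 and it is concave in each variable. Its maximum is given by the
 arithmetic--geometric mean inequality, and its minimum is at a corner.
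\end{itemize}
None of these steps depends on the value of $q$, so we obtain both theorems for every
$q\ge2$. Several ingredients are not new. The eigenvalue formulas and the quadratic
in \eqref{eq:square} appear in \cite{HL}, as does the idea of confining the BSR
eigenvalues to the range of the scalar symbol. The optimal scalar Jacobi weight is
classical; see \cite{TOS}, and \cite{LH} for general coarsening ratios. The product
form of the mass symbol is also well known and is used, for example, in \cite{GH}.
We derive all of these facts below, so the proofs rely on no cited result.

Section \ref{sec:system} fixes the discrete system, and Section \ref{sec:lfa}
contains the two theorems and their proofs. In Section \ref{sec:examples} we set
$q=2,3,4$, recover the statements of \cite{HL} (one rounded constant is replaced by
its exact value), and compare the two schemes. Section \ref{sec:final} concludes.

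\section{First-order optimality system and its discretization}\label{sec:system}

With the adjoint state $p$, the solution of \eqref{eq:goal}--\eqref{eq:state} is
characterized by $u=p/\alpha$ and
\[
 -\Delta y-p/\alpha=f,\qquad -\Delta p+y=g\quad\text{in }\Omega,
 \qquad y=p=0\quad\text{on }\partial\Omega;
\]
see \cite{Tr}. Finite differences on a uniform grid turn these equations into
\begin{equation}\label{eq:system}
 A_h\begin{bmatrix}y_h\\p_h\end{bmatrix}=\begin{bmatrix}f_h\\g_h\end{bmatrix},
 \qquad
 A_h=\begin{bmatrix}L_h&-I_h/\alpha\\I_h&L_h\end{bmatrix},
 \qquad
 L_h=\frac1{h^2}\begin{bmatrix}&-1&\\-1&4&-1\\&-1&\end{bmatrix},
\end{equation}
where $I_h$ is the identity and $L_h$ is written as a stencil. The theorems of
\cite{HL} concern this system. Control constraints and an $L^1$ cost are studied
there numerically, and we do not consider them.

\section{LFA of the two relaxation schemes}\label{sec:lfa}

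One relaxation step for \eqref{eq:system} with damping parameter
$\omega\in\mathbb{R}$ multiplies the error by $S_h=I-\omega B_h^{-1}A_h$. The CJR
scheme takes $B_h=B_J$ and the exact mass-based BSR scheme takes $B_h=B_m$, where
\[
 B_J=\begin{bmatrix}D_h&-I_h/\alpha\\I_h&D_h\end{bmatrix},\qquad
 B_m=\begin{bmatrix}Q_h^{-1}&-I_h/\alpha\\I_h&L_h\end{bmatrix},\qquad
 Q_h=\frac{h^2}{36}\begin{bmatrix}1&4&1\\4&16&4\\1&4&1\end{bmatrix}.
\]
Here $D_h=(4/h^2)I_h$ is the diagonal of $L_h$, and $Q_h$ is the bilinear mass
stencil.

\subsection{Local Fourier analysis}

On the infinite grid, a constant stencil multiplies the mode
$e^{i\bth\cdot\boldsymbol{x}/h}$ by a number, called its symbol and marked by a
tilde. With $\eta_j=\cos\theta_j$, the symbols we need are
\begin{equation}\label{eq:symbols}
 a:=\widetilde L_h=\frac{2}{h^2}(2-\eta_1-\eta_2),\qquad
 \widetilde D_h=\frac4{h^2},\qquad
 \widetilde Q_h=\frac{h^2}{9}(2+\eta_1)(2+\eta_2).
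\end{equation}
Symbols of block operators are formed blockwise, so
$\widetilde S_h=I-\omega\widetilde B_h^{-1}\widetilde A_h$ is a $2\times2$ matrix.

\begin{definition}
For a coarsening ratio $q\ge2$, the set of high frequencies is
$T^{{\rm H}_q}=(-\frac\pi2,\frac{3\pi}2]^2\setminus(-\frac\pi q,\frac\pi q]^2$.
With $\rho$ denoting the spectral radius, the smoothing factor and the optimal
smoothing factor are
\[
 \muloc(\omega)=\max_{\bth\in T^{{\rm H}_q}}
 \rho\bigl(\widetilde S_h(\omega,\bth)\bigr),
 \qquad
 \mu_{\rm opt}=\min_{\omega\in\mathbb{R}}\muloc(\omega).
\]
\end{definition}

From now on we fix $q\ge2$ and put
\[
 c=\cos\frac{\pi}{q}\in[0,1),\qquad s=\frac{1-c}{2}\in\Bigl(0,\frac12\Bigr].
\]
A frequency is high when at least one of its components lies in
$(-\frac\pi2,\frac{3\pi}2]\setminus(-\frac\pi q,\frac\pi q]$, and the cosine maps
this set onto $[-1,c]$. The symbols \eqref{eq:symbols} are symmetric in
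$\eta_1,\eta_2$, so we may take that component to be the first. Hence the maximum
over $T^{{\rm H}_q}$ is a maximum over the rectangle
\[
 (\eta_1,\eta_2)\in R=[-1,c]\times[-1,1].
\]
All three symbols in \eqref{eq:symbols} are positive on $R$.

\subsection{The CJR scheme}

Let $\gamma=h^2/(4\sqrt\alpha)$ and $\tau=h^2a/4=1-(\eta_1+\eta_2)/2$. We have
\[
 \widetilde A_h=aI+K,\qquad \widetilde B_J=\frac4{h^2}I+K,\qquad
 K=\begin{bmatrix}0&-1/\alpha\\1&0\end{bmatrix}.
\]
Since $K$ has the eigenvalues $\pm i/\sqrt\alpha$, those of $\widetilde S_h$ are
\[
 1-\omega\,\frac{\tau\pm i\gamma}{1\pm i\gamma}
 =\frac{(1-\omega\tau)\pm i\gamma(1-\omega)}{1\pm i\gamma}.
\]
Taking moduli and maximizing over $R$ gives
\begin{equation}\label{eq:Psi}
 (1+\gamma^2)\,\muloc(\omega)^2=m(\omega)^2+\gamma^2(1-\omega)^2=:F_\gamma(\omega),
 \qquad m(\omega)=\max_R|1-\omega\tau|.
\end{equation}
The function $m$ is the smoothing factor of scalar weighted Jacobi relaxation. It
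does not depend on $\gamma$, and it has the following classical properties.

\begin{lemma}\label{lem:jacobi}
Let $\omega_q=2/(2+s)$. Then $m(\omega)\ge|2\omega-1|$ for all real $\omega$, with
equality if $\omega\ge\omega_q$. Moreover, $\omega_q$ is the only minimizer of $m$.
\end{lemma}

\begin{proof}
On $R$, the function $\tau$ runs from $s$ at $(c,1)$ to $2$ at $(-1,-1)$. The value
$\tau=2$, which belongs to the checkerboard mode, gives the inequality. If
$\omega\ge\omega_q$, then $1-2\omega\le1-\omega\tau\le1-\omega s\le2\omega-1$, so
$m(\omega)=2\omega-1$. If $\omega<\omega_q$, then
$m(\omega)\ge1-\omega s>1-\omega_qs=2\omega_q-1$.
\end{proof}

\begin{theorem}\label{thm:cjr}
Let $q\ge2$, $\alpha>0$, $h>0$ and $\gamma=h^2/(4\sqrt\alpha)$, and put
\[
 \omega_0=\frac{2+\gamma^2}{4+\gamma^2},\qquad
 \gamma_q=\sqrt{\frac4s-2},\qquad
 \kappa_q=\sqrt{\frac{\gamma_q^2}{(4+\gamma_q^2)(1+\gamma_q^2)}}.
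\]
The CJR scheme for \eqref{eq:system} has exactly one optimal damping parameter.
\begin{enumerate}
\item[(i)] If $\gamma\ge\gamma_q$, this parameter is $\omega_0$, and
\begin{equation}\label{eq:large}
 \mu_{\rm opt,CJR}=\sqrt{\frac{\gamma^2}{(4+\gamma^2)(1+\gamma^2)}}\le\kappa_q.
\end{equation}
\item[(ii)] If $\gamma\le\gamma_q$, this parameter is $\omega_q=2/(2+s)$, and
\begin{equation}\label{eq:small}
 \kappa_q\le\mu_{\rm opt,CJR}
 =\sqrt{\frac{(2\omega_q-1)^2+\gamma^2(1-\omega_q)^2}{1+\gamma^2}}<2\omega_q-1.
\end{equation}
\end{enumerate}
\end{theorem}

For $q=2,3,4$ this is \cite[Theorem 3.7]{HL}; the constants are listed in Section
\ref{sec:examples}. It is remarked in \cite{HL} that the formula for large $\gamma$
persists when $q>4$, and part (i) supplies the threshold.

\begin{proof}
By \eqref{eq:Psi}, we have to minimize $F_\gamma$ over $\mathbb{R}$.

(i) Lemma \ref{lem:jacobi} and completion of the square give
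\begin{equation}\label{eq:square}
 F_\gamma(\omega)\ge(2\omega-1)^2+\gamma^2(1-\omega)^2
 =\frac{\gamma^2}{4+\gamma^2}+(4+\gamma^2)(\omega-\omega_0)^2,
\end{equation}
with equality for $\omega\ge\omega_q$. The number $\omega_0=1-2/(4+\gamma^2)$
increases with $\gamma$ and equals $\omega_q$ at $\gamma=\gamma_q$. Thus for
$\gamma\ge\gamma_q$ equality holds at $\omega=\omega_0$. So $\omega_0$ is the only
minimizer, and the minimum is $\gamma^2/(4+\gamma^2)$.

(ii) Put $t=\gamma^2/\gamma_q^2\in(0,1]$. Then
\[
 F_\gamma=(1-t)\,m^2+t\,F_{\gamma_q}.
\]
By Lemma \ref{lem:jacobi} and part (i), each of $m^2$ and $F_{\gamma_q}$ has
$\omega_q$ as its only minimizer. Hence so does $F_\gamma$, and
$m(\omega_q)=2\omega_q-1$ gives the formula in \eqref{eq:small}.

Both formulas take the value $\kappa_q$ at $\gamma=\gamma_q$, where both cases
apply, and the second takes the value $2\omega_q-1$ at $\gamma=0$. The stated bounds
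follow because both decrease strictly on their ranges. Indeed, the radicand in
\eqref{eq:large} is $1/(9+(\gamma-2/\gamma)^2)$, and there
$\gamma^2\ge\gamma_q^2\ge6$. The radicand in \eqref{eq:small} is the mean, with
weights $1$ and $\gamma^2$, of $(2\omega_q-1)^2=(\frac{2-s}{2+s})^2$ and the smaller
number $(1-\omega_q)^2=(\frac{s}{2+s})^2$.
\end{proof}

\subsection{The mass-based BSR scheme}

For BSR, the role of $\tau$ is played by
\begin{equation}\label{eq:sigma}
 \sigma=\widetilde Q_h\widetilde L_h=\frac29P,\qquad
 P(\eta_1,\eta_2)=(2+\eta_1)(2+\eta_2)(2-\eta_1-\eta_2).
\end{equation}
The next lemma contains the ranges given separately for $q=2,3,4$ in
\cite{GH}, \cite{He22} and \cite[Theorem 3.10]{HL}.

\begin{lemma}\label{lem:mass}
On $R$, the maximum of $\sigma$ is $\frac{16}{9}$ and its minimum is
$\ell_q=\min\{\frac89,\frac23(1-c)(2+c)\}$.
\end{lemma}

\begin{proof}
The three factors of $P$ are positive on $R$ and add up to $6$. By the
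arithmetic--geometric mean inequality, $P\le2^3$, with equality at $(0,0)\in R$.

When either variable is fixed, $P$ is a concave quadratic in the other. We can
therefore move first $\eta_1$ and then $\eta_2$ to an endpoint of its interval
without increasing $P$, so the minimum is attained at a corner. The corner values are
\begin{align*}
 P(-1,-1)&=4, & P(c,-1)&=6+c(1-c)\ge6,\\
 P(-1,1)&=6, & P(c,1)&=3(1-c)(2+c).
\end{align*}
Multiplying by $\frac29$ finishes the proof.
\end{proof}

\begin{theorem}\label{thm:bsr}
Let $q\ge2$, $\alpha>0$ and $h>0$. The exact mass-based BSR scheme for
\eqref{eq:system} with the damping parameter $\widehat\omega_q=18/(16+9\ell_q)$
satisfies
\[
 \mu_{\rm opt,BSR}\le\muloc(\widehat\omega_q)
 <\delta_q:=\frac{16-9\ell_q}{16+9\ell_q}.
\]
\end{theorem}

\begin{proof}
Put $b=1/\widetilde Q_h$, so that $\sigma=a/b$. The matrices
\[
 \widetilde A_h=\begin{bmatrix}a&-1/\alpha\\1&a\end{bmatrix},\qquad
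 \widetilde B_m=\begin{bmatrix}b&-1/\alpha\\1&a\end{bmatrix}
\]
have the same second column. Hence one eigenvalue of
$\widetilde B_m^{-1}\widetilde A_h$ is $1$, and the other is
\[
 \frac{\det\widetilde A_h}{\det\widetilde B_m}
 =\frac{1+(\alpha ab)\,\sigma}{1+\alpha ab},
\]
a mean of $1$ and $\sigma$ with positive weights. Since $\ell_q<1<\frac{16}9$, Lemma
\ref{lem:mass} places both eigenvalues in the open interval $(\ell_q,\frac{16}9)$.
The map $\lambda\mapsto1-\widehat\omega_q\lambda$ sends this interval onto
$(-\delta_q,\delta_q)$. Thus the continuous function $\rho(\widetilde S_h)$ is less
than $\delta_q$ at every point of the compact set $R$, and so is its maximum.
\end{proof}

\section{Examples: coarsening by two, three, and four}\label{sec:examples}

Substituting $c=0,\frac12,\frac{\sqrt2}2$ gives Table \ref{tab:constants}. Note that
$\gamma>\gamma_q$ is equivalent to $\alpha<h^4/(16\gamma_q^2)$.

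\begin{table}[htbp]
\centering
\caption{The constants of Theorem \ref{thm:cjr} (upper part) and of Theorem
\ref{thm:bsr} (lower part).}\label{tab:constants}
\medskip
\renewcommand{\arraystretch}{1.7}
\begin{tabular}{|c||c|c|c|}\hline
 & $q=2$ & $q=3$ & $q=4$\\ \hline
$s$ & $\frac12$ & $\frac14$ & $\frac{2-\sqrt2}{4}$\\
$\omega_q$ & $\frac45$ & $\frac89$ & $\frac{8}{10-\sqrt2}$\\
$\gamma_q^2$ & $6$ & $14$ & $\frac{12+2\sqrt2}{2-\sqrt2}=14+8\sqrt2$\\
$h^4/(16\gamma_q^2)$ & $\frac{h^4}{96}$ & $\frac{h^4}{224}$
 & $\frac{(2-\sqrt2)h^4}{32(6+\sqrt2)}$\\
$\kappa_q$ & $\sqrt{3/35}$ & $\sqrt{7/135}$
 & $\sqrt{\frac{5-2\sqrt2}{69-2\sqrt2}}=0.18115\ldots$\\
$2\omega_q-1$ & $\frac35$ & $\frac79$
 & $\frac{6+\sqrt2}{10-\sqrt2}=0.8635\ldots$\\ \hline
$\ell_q$ & $\frac89$ & $\frac56$ & $\frac{3-\sqrt2}{3}$\\
$\widehat\omega_q$ & $\frac34$ & $\frac{36}{47}$ & $\frac{18}{25-3\sqrt2}$\\
$\delta_q$ & $\frac13$ & $\frac{17}{47}$
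 & $\frac{7+3\sqrt2}{25-3\sqrt2}=0.5416\ldots$\\ \hline
\end{tabular}
\end{table}

For $q=2,3,4$, the formula in \eqref{eq:small} becomes, respectively,
\[
 \frac15\sqrt{\frac{9+\gamma^2}{1+\gamma^2}},\qquad
 \frac19\sqrt{\frac{49+\gamma^2}{1+\gamma^2}},\qquad
 \sqrt{\frac{(4+\gamma^2)\omega_4^2-(4+2\gamma^2)\omega_4+1+\gamma^2}{1+\gamma^2}}.
\]
Together with \eqref{eq:large} and the table, this gives all the parameters,
thresholds, formulas and bounds of \cite[Theorems 3.7 and 3.11]{HL}. One decimal
needs a comment. The constant $\kappa_4$ is printed in \cite{HL} as $0.181$. As an
upper bound in case (i), that figure must be read as a rounded value, since
\eqref{eq:large} exceeds $0.181$ when $\gamma$ is slightly larger than $\gamma_4$.

He and Liu conclude that BSR smooths better than CJR once $\alpha/h^4$ exceeds a
small constant. An explicit constant follows at once from \eqref{eq:Psi}.

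\begin{corollary}
Let $q\in\{2,3,4\}$ and $\alpha\ge h^4/16$. Then the smoothing factor of exact BSR
with $\omega=\widehat\omega_q$ is smaller than $\mu_{\rm opt,CJR}$.
\end{corollary}

\begin{proof}
Here $\gamma\le1$, so \eqref{eq:Psi} and Lemma \ref{lem:jacobi} give
$\mu_{\rm opt,CJR}\ge(2\omega_q-1)/\sqrt2$. For $q=2,3,4$ this exceeds $0.42$, $0.54$
and $0.61$, respectively, while $\delta_q$ is below $0.34$, $0.37$ and $0.55$. Now
apply Theorem \ref{thm:bsr}.
\end{proof}

\section{Conclusions}\label{sec:final}

We have reproved the two smoothing theorems of He and Liu for the unconstrained
five-point optimality system, with one argument per scheme that covers all coarsening
ratios $q\ge2$. The CJR optimum follows from a completed square and a convex
combination, which also explains why the scalar Jacobi weight stays optimal on the
whole range $\gamma\le\gamma_q$. The BSR bound follows from the arithmetic--geometric
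mean inequality and four corner values. Like the original theorems, these results
concern LFA smoothing factors. They do not determine the optimal BSR parameter for
given $\alpha$ and $h$, and they do not cover inexact BSR or control constraints.

\end{document}
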